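\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ninv}{\mathord{\sim}}
\newcommand{\Fm}{\mathit{Fm}}
\newcommand{\Up}{\mathrm{Up}}
\newcommand{\CPL}{\mathrm{CPL}}
\newcommand{\sfr}{\mathrm{sf}}

\begin{document}

\title{Saturated and ideal paraconsistent logics\\ with a non-classical implication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Saturated paraconsistency is a notion of optimality that does not demand maximality w.r.t.\ classical logic. In this paper we ask how far from classical the deductive implication of a saturated logic can be. We prove that every finitary saturated logic over a countable signature satisfies Peirce's law. Without finitarity there is no restriction: every consistent positive intermediate logic is the set of positive theorems of an ideal paraconsistent logic, and G\"odel logic arises from a single chain with two involutions. Finally, we consider finitary logics whose maximality is required only among finitary extensions. For such logics with a conjunction, the possible $\{\land,\to\}$-fragments are exactly the classical one and those whose finite rooted frames are closed under ordinal sums. These include the intuitionistic fragment, the G\"odel fragment and continuum many others, but not the fragment of $n$-valued G\"odel logic for any $n\geq3$.
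\end{abstract}

\section{Introduction}

A paraconsistent logic gives up the inference from a contradiction to an arbitrary formula. An old requirement, which goes back to da Costa \cite{dC}, is that it should give up little else. Arieli, Avron and Zamansky \cite{AAZ} made this precise through the notion of {\em ideal} paraconsistent logic. Such a logic is contained in classical propositional logic CPL and has a {\em deductive implication}, that is, one satisfying the deduction-detachment theorem. It is also maximal in two ways: any new rule makes it explosive, and any new tautology turns it into CPL.

Wansing and Odintsov \cite{WO} objected to the use of CPL as the reference logic. With this objection in mind, Coniglio, Esteva, Gispert and Godo \cite{CEGG} kept only the first maximality condition, and called the resulting logics {\em saturated}. They looked for them among the extensions of degree-preserving G\"odel logics with an involution and of finite-valued {\L}ukasiewicz logics, continuing their work in \cite{CEGG19}. Related logics defined by filters on G\"odel and Nilpotent Minimum chains are studied in \cite{FK,GEGC}.

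One may wonder whether this change really loosens the tie with classical logic. All the saturated or ideal logics exhibited in \cite{AAZ,CEGG19,CEGG} are finite-valued, and their deductive implications satisfy Peirce's law
$$((p\to q)\to p)\to p.$$
Yet the definition only guarantees the intuitionistic laws of implication. Well-known paraconsistent systems, such as da Costa's $C_\omega$ \cite{dC} and Nelson's N4 \cite{Od}, have an intuitionistic implication, and the starting point of \cite{CEGG} has G\"odel's. We therefore ask: {\em which implications can a saturated paraconsistent logic have?} We know of no earlier discussion of this question, and of no earlier saturated logic in which Peirce's law fails.

The answer depends on finitarity. In \cite{CEGG} logics are not assumed to be finitary, while many authors make this part of the definition of a logic. We settle the question under both conventions, always over countable signatures. Under the first, a saturated logic that happens to be finitary must satisfy Peirce's law (Theorem~\ref{thm:peirce}). On the other hand, every consistent positive intermediate logic is the positive fragment of some ideal logic (Theorem~\ref{thm:all}). Under the second convention a finitary logic is compared only with its finitary extensions. For logics with a conjunction, a non-classical $\{\land,\to\}$-fragment then occurs if and only if its finite rooted Kripke frames are closed under ordinal sums (Theorem~\ref{thm:char}). Under either convention, $C_\omega$ has an ideal extension with the same positive theorems as intuitionistic logic.

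After some preliminaries, Section~\ref{sec:two} presents a concrete example: a G\"odel chain with two involutions defines an ideal logic in which G\"odel implication is deductive. Section~\ref{sec:fin} contains the restrictions on finitary logics. In Section~\ref{sec:con} we give a general construction of ideal logics, and in Section~\ref{sec:which} we apply it to obtain the two realization theorems. We end with a remark on logics of formal inconsistency and some open questions.

\section{Preliminaries}

\subsection{Saturated and ideal paraconsistent logics}

Signatures are countable, and $\Fm$ is the algebra of formulas over countably infinitely many variables. A {\em logic} $L$ is a structural Tarskian consequence relation $\vdash_L$. Its finitary companion is denoted by $L^f$, and extensions are always taken over the same signature. A {\em theory} is a set of formulas closed under $\vdash_L$. A set of formulas is {\em consistent} if it does not entail every formula. By $L+\varphi$ we denote the logic in which $\psi$ follows from $\Gamma$ iff it follows in $L$ from $\Gamma$ and the substitution instances of $\varphi$.

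\begin{definition}[cf.\ \cite{AAZ,CEGG}]\label{def:sat}
Let $L$ be a logic with a unary connective $\ninv$ and a binary connective $\to$, primitive or defined, such that:
\begin{itemize}
\item[(i)] $L$ is paraconsistent, that is, $p,\ninv p\nvdash_L q$;
\item[(ii)] $\Gamma,\varphi\vdash_L\psi$ iff $\Gamma\vdash_L\varphi\to\psi$, for all $\Gamma,\varphi,\psi$;
\item[(iii)] $L$ is contained in the logic $\CPL$ of a two-element matrix in which $\ninv$ and $\to$ are classical.
\end{itemize}
Then $L$ is {\em saturated} if no proper extension of $L$ is paraconsistent. It is {\em f-saturated} if it is finitary and no proper finitary extension of $L$ is paraconsistent. A saturated (f-saturated) logic is {\em ideal} ({\em f-ideal}) if $L+\varphi=\CPL$ for every tautology $\varphi$ that is not a theorem of $L$.
\end{definition}

A finitary saturated logic is f-saturated. Condition (ii) passes from $L$ to $L^f$ and to $L+\varphi$. For a finite set $E=\{\varphi_1,\ldots,\varphi_n\}$ we write $E\to\psi$ for $\varphi_1\to(\cdots\to(\varphi_n\to\psi))$. A {\em conjunction} is a connective $\land$ such that $p\land q$ is interderivable with $\{p,q\}$.

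\begin{remark}
Condition (ii) is not preserved by products of matrices. In particular, the logic $\mathsf J_3\times\mathsf J_4$, listed as saturated in \cite[Section~5]{CEGG}, has no deductive implication. Indeed, $\alpha=\Delta(p\leftrightarrow\ninv p)$ is always $0$ in $\mathsf J_4$, so $\alpha$ entails $\bot$ in the product. If $\Rightarrow$ were deductive, $\alpha\Rightarrow\bot$ would be a theorem. Taking $p=1/2$ in $\mathsf J_3$ gives $(1\Rightarrow0)=1$ in the common subalgebra $\{0,1\}$. Then $\top\Rightarrow\bot$, and hence $\bot$, would be a theorem. We make no use of these products.
\end{remark}

\subsection{Intermediate logics and their frames}

A {\em positive intermediate logic} is a set of $\{\land,\lor,\to\}$-formulas that is closed under substitution and modus ponens, and lies between the intuitionistic and the classical theorems of this language. {\em Implicative intermediate logics} are defined in the same way for $\{\land,\to\}$. Such a logic is classical iff it contains Peirce's law. If $L$ satisfies (ii) and (iii) and has a conjunction, then its $\{\land,\to\}$-theorems form an implicative intermediate logic, the {\em implicative fragment} of $L$.

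A {\em Brouwerian algebra} is a lattice with an operation $\to$ such that $a\land b\leq c$ iff $a\leq b\to c$. It is distributive and has a top element $1$, but need not have a bottom. A formula is valid in it if it always takes the value $1$.

A {\em frame} is a nonempty poset $F$, and a formula is valid in $F$ if it is valid in the algebra $\Up(F)$ of upsets. A {\em p-morphism} is a map $f$ between frames with $f[{\uparrow}x]={\uparrow}f(x)$ for all $x$. Validity passes to nonempty upsets and to p-morphic images. The {\em sum} $F+G$ is obtained by placing $G$ above all of $F$. An implicative intermediate logic is {\em sum-closed} if the class of its finite rooted frames is closed under sums.

We use one standard consequence of the local finiteness of Brouwerian semilattices \cite{McK,Koh}: {\em every implicative intermediate logic is the logic of its finite rooted frames}.

\section{An ideal paraconsistent G\"odel logic with two involutions}\label{sec:two}

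Let $\mathbf C$ be the G\"odel chain on $\{\pm2^k:k\in\mathbb Z\}\cup\{\pm\infty\}$. Thus $\land$ and $\lor$ are minimum and maximum, $\bot=-\infty$, and $x\to y$ is $\infty$ if $x\leq y$ and $y$ otherwise. We expand it with two order-reversing involutions:
$$\ninv x=-x,\qquad
\ninv' x=\begin{cases}-2x,&\text{if }x>0,\\ -x/2,&\text{if }x<0.\end{cases}$$
Let $\mathrm G_{\sim\sim'}$ be the logic of the matrix $\langle\mathbf C,\{x:x\geq-1\}\rangle$. Without $\ninv'$ this is a matrix of the kind studied in \cite{CEGG}, so it defines an extension of degree-preserving G\"odel logic with an involution.

\begin{theorem}\label{thm:two}
The logic $\mathrm G_{\sim\sim'}$ is ideal paraconsistent w.r.t.\ $\ninv$, and $\to$ is a deductive implication for it. Its theorems in the language $\{\land,\lor,\to,\bot\}$ are those of G\"odel logic.
\end{theorem}

\begin{proof}
Write $L$ for this logic. Multiplication by $2^k$ is an automorphism of $\mathbf C$ for every $k\in\mathbb Z$. The value $-1$ and its negation are designated, which gives (i). The subalgebra $\{\pm\infty\}$ gives (iii).

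For (ii), modus ponens holds because $y\geq x\land(x\to y)$. Conversely, suppose that an evaluation $e$ designates $\Gamma$ but not $\varphi\to\psi$. Then $e(\psi)<\min(e(\varphi),-1)$, and this minimum is $-2^k$ for some $k\geq0$. The evaluation $2^{-k}e$ designates $\Gamma$ and $\varphi$ but not $\psi$.

The last assertion holds because every finite G\"odel chain embeds in $\mathbf C$ with all its elements other than the top below $-1$.

We turn to maximality. The formula $\pi_0=p\land\ninv p$ takes the value $-|x|$ at $p=x$. For negative $y$ we have $\ninv'\ninv y=2y$ and $\ninv\ninv' y=y/2$. Hence for each $k\in\mathbb Z$ there is a formula $\pi_k(p)$ with value $-2^k|x|$. Using also $\ninv\pi_k$, $\bot$ and $\ninv\bot$, we obtain for each element $c$ a formula $\tau_c(p)$ with value $|x|c$ at every finite $x$.

Let $L'$ extend $L$, with $\Gamma\vdash_{L'}\varphi$ and $\Gamma\nvdash_L\varphi$. Choose $e$ with $e(\gamma)\geq-1$ for all $\gamma\in\Gamma$ and $e(\varphi)\leq-2$. Let $\sigma$ replace each variable $y$ by $\tau_{e(y)}(p)$. At finite $x$, every formula $\sigma\theta$ has the value $|x|e(\theta)$. Since $\pi_0$ is designated only when $|x|\leq1$, we get
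$$\pi_0\vdash_L\sigma\gamma\quad(\gamma\in\Gamma),\qquad \pi_0,\sigma\varphi\vdash_L\pi_1.$$
Thus $\pi_0\vdash_{L'}\pi_1$. Substituting $\pi_k$ for $p$ gives $\pi_k\vdash_{L'}\pi_{k+1}$. No evaluation designates all the $\pi_k$, so $p,\ninv p\vdash_{L'}q$. Hence $L$ is saturated.

Finally, let $\varphi$ be a tautology that is not a theorem of $L$. Then $L+\varphi$ is explosive and satisfies (ii), so it proves ${\circ}p:=(p\land\ninv p)\to\bot$. This formula is designated only at $\pm\infty$. Therefore, if $\Gamma\vdash_{\CPL}\psi$, then $\psi$ follows in $L$ from $\Gamma$ and the instances of ${\circ}p$. So $L+\varphi=\CPL$.
\end{proof}

The proof uses the infinitary rule $\{\pi_k:k\geq0\}\vdash\bot$. The next section shows that some failure of finitarity is unavoidable.

\section{The implication of finitary logics}\label{sec:fin}

In this section $L$ is an f-saturated logic, and $\vdash$ is its consequence relation.

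\subsection{Contradictory and irreducible theories}

Fix a variable $p$. We call a theory {\em contradictory} if it is consistent and contains $p$ and $\ninv p$. By (i), the theory $T_0$ generated by $p,\ninv p$ is contradictory.

\begin{lemma}\label{lem:generic}
If $T$ is contradictory and $\varphi$ is not a theorem, then $T$ omits some instance of $\varphi$.
\end{lemma}

\begin{proof}
The finitary companion of the logic of $\langle\Fm,T\rangle$ is a paraconsistent extension of $L$. Hence it equals $L$.
\end{proof}

\begin{lemma}\label{lem:nobottom}
Suppose that Peirce's law is not a theorem. Then $T\cup\Phi$ is consistent for every contradictory theory $T$ and every finite set $\Phi$.
\end{lemma}

\begin{proof}
Suppose that $T\cup\Phi$ is inconsistent, so that $\Phi\not\subseteq T$. By finitarity and Zorn's lemma, some theory $U\supseteq T$ is maximal among those not including $\Phi$. Then $U$ is contradictory and has no proper consistent extension. Hence, for all $\alpha,\beta$, either $\alpha\in U$ or $\alpha\to\beta\in U$. In both cases $((\alpha\to\beta)\to\alpha)\to\alpha\in U$. This contradicts Lemma~\ref{lem:generic}.
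\end{proof}

A theory $w$ is {\em irreducible} if it is maximal among the theories omitting some formula $\gamma$. Every theory omitting a given formula extends to an irreducible theory omitting it. Moreover, finitely many formulas $\alpha_1,\ldots,\alpha_n$ outside an irreducible theory $w$ have a common consequence outside $w$. Indeed, each $\alpha_i\to\gamma$ belongs to $w$, so we may take $\{\alpha_1\to\gamma,\ldots,\alpha_n\to\gamma\}\to\gamma$.

The next lemma is a version, for theories, of the familiar connection between disjunction-free formulas and subframes \cite{Zak,CZ}.

\begin{lemma}\label{lem:frame}
Let $X$ be a finite nonempty set of irreducible theories. There are formulas $\beta_w$, for $w\in X$, such that:
\begin{itemize}
\item[(a)] $\beta_w\notin w$;
\item[(b)] $\beta_u\vdash\beta_w$ whenever $w\subseteq u$;
\item[(c)] $\{\beta_k:k\in X,\ w\not\subseteq k\}\to\beta_w\ \vdash\ \beta_w$.
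\end{itemize}
If $L$ has a conjunction, the frame $(X,\subseteq)$ validates the implicative fragment of $L$.
\end{lemma}

\begin{proof}
Let $k\in X$. From each $w\in X$ with $w\not\subseteq k$ choose a formula outside $k$, and let $\alpha_k\notin k$ be a common consequence of these. Then $E_w=\{\alpha_k:w\not\subseteq k\}$ is included in $w$.

We define $\beta_w$ from the top of $X$ downwards. The formulas $\alpha_w$ and $\beta_u$, for $u\supsetneq w$, lie outside $w$. Let $\delta_w\notin w$ be a common consequence of them, and put $\beta_w=E_w\to\delta_w$. Then (a) and (b) hold, and $\alpha_w\vdash\beta_w$. For (c), note that $E_w$ entails every $\beta_k$ with $w\not\subseteq k$. So $E_w$ and the premise of (c) entail $\beta_w$, and hence $\delta_w$.

Now assume that $L$ has a conjunction. For an upset $V$ of $X$ put $\widehat V=\bigwedge_{w\notin V}\beta_w$, where the empty conjunction is $p\to p$. Clearly $\widehat{V\cap V'}\dashv\vdash\widehat V\land\widehat{V'}$. We claim that
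$$\widehat{V\to V'}\ \dashv\vdash\ \widehat V\to\widehat{V'}.$$
If $w\notin V'$, then $w\notin V$ or $w\notin V\to V'$. This gives the direction from left to right. Conversely, let $w\notin V\to V'$, and choose $u\supseteq w$ in $V\setminus V'$. Every $k\notin V$ satisfies $u\not\subseteq k$, and $\widehat{V'}\vdash\beta_u$. So $\widehat V\to\widehat{V'}$ entails $\{\beta_k:u\not\subseteq k\}\to\beta_u$, and hence $\beta_w$, by (c) and (b).

Let $e$ be an evaluation in $\Up(X)$ and $\varphi$ a $\{\land,\to\}$-theorem. By induction, replacing each variable $x$ by $\widehat{e(x)}$ turns $\varphi$ into a formula interderivable with $\widehat{e(\varphi)}$. The latter is therefore a theorem. By (a), $e(\varphi)=X$.
\end{proof}

\subsection{Finitary saturated logics satisfy Peirce's law}

The following proof counts cuts in a dense chain. It is in the spirit of Wro\'nski's theorem that no countable matrix is strongly adequate for intuitionistic logic \cite{Wr}. G\"odel logic does have such a matrix, so we need the further fact that a saturated logic is defined by a finitely generated one.

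\begin{theorem}\label{thm:peirce}
Every finitary saturated logic over a countable signature proves Peirce's law for its deductive implication.
\end{theorem}

\begin{proof}
Let $L$ be finitary and saturated, and suppose that Peirce's law is not a theorem. Take distinct variables $y$ and $x_r$, for $r\in\mathbb Q$, and put
$$\Lambda=\{x_r\to x_s,\ \ (x_s\to x_r)\to y\ :\ r<s\}.$$

We first show that $\Lambda\nvdash y$. By Lemma~\ref{lem:nobottom}, every contradictory theory is properly included in an irreducible one. So for each $n$ there is a chain $w_0\subsetneq\cdots\subsetneq w_n$ of irreducible theories. Let $\beta_0,\ldots,\beta_n$ be given by Lemma~\ref{lem:frame}. For $i<j$ we have $\beta_j\vdash\beta_i$ and $\beta_i\to\beta_j\vdash\beta_j\vdash\beta_0$. Given rationals $r_0>\cdots>r_n$, substitute $\beta_i$ for $x_{r_i}$ and $\beta_0$ for $y$. The members of $\Lambda$ in these variables become theorems, while $\beta_0$ is not a theorem. Hence no finite subset of $\Lambda$ entails $y$.

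Let $M$ be the matrix whose algebra consists of the formulas in $p,q$, and whose designated elements are those in $T_0$. Its logic is a paraconsistent extension of $L$, so it equals $L$. As $\Lambda\nvdash y$, there are formulas $\alpha_r$ and $\gamma$ in the variables $p,q$ such that
$$\gamma\notin T_0,\qquad \alpha_r\to\alpha_s\in T_0,\qquad (\alpha_s\to\alpha_r)\to\gamma\in T_0\qquad(r<s).$$
Take a third variable $z$. For irrational $\xi$ put
$$\Gamma_\xi=\{p,\ninv p\}\cup\{\alpha_r\to z:r<\xi\}\cup\{z\to\alpha_s:s>\xi\}.$$
Any finite subset of $\Gamma_\xi$ is sent into $T_0$ by substituting $\alpha_t$ for $z$, where $t$ is a rational close enough to $\xi$. This substitution fixes $\gamma$. By finitarity, $\Gamma_\xi\nvdash\gamma$. So some assignment of elements of $M$ to $p,q,z$ designates $\Gamma_\xi$ and not $\gamma$.

There are only countably many such assignments. Hence one of them serves for two irrationals $\xi<\eta$, and $\Gamma_\xi\cup\Gamma_\eta\nvdash\gamma$. Choose rationals with $\xi<r<s<\eta$. The union contains $\alpha_s\to z$ and $z\to\alpha_r$, as well as $p$ and $\ninv p$. So it entails $\alpha_s\to\alpha_r$, and therefore $\gamma$. This is a contradiction.
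\end{proof}

\subsection{Closure under sums}

We return to an arbitrary f-saturated logic $L$. For a finite frame $F$ with root $r$, take variables $x_w$, $w\in F$. Let $D_F$ consist of the formulas
$$x_u\to x_w\quad(w\leq u),\qquad (\{x_k:w\not\leq k\}\to x_w)\to x_w\quad(w\in F),$$
and put $\sfr(F)=D_F\to x_r$. This is a variant of Zakharyaschev's subframe formula \cite{Zak,CZ}.

The frame $F$ refutes $\sfr(F)$. To see this, make $x_w$ false exactly on ${\downarrow}w$. The points that satisfy all $x_k$ with $w\not\leq k$ are those of ${\uparrow}w$. So $D_F$ holds everywhere, while $x_r$ fails at $r$.

\begin{lemma}\label{lem:reduct}
If a theory $T$ omits an instance of $\sfr(F)$, then some finite set of irreducible extensions of $T$, ordered by inclusion, maps p-morphically onto $F$.
\end{lemma}

\begin{proof}
Let the instance be given by $x_w\mapsto\beta_w$. The theory $S$ generated by $T$ and the corresponding instance of $D_F$ omits $\beta_r$. Say that a theory $U\supseteq S$ has {\em type} $w$ if it omits $\beta_w$ and contains all $\beta_k$ with $w\not\leq k$. If $U\subseteq U'$ have types $w,w'$, then $U$ omits $\beta_{w'}$, so $w\leq w'$. In particular, types are unique.

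If $U\supseteq S$ omits $\beta_u$, it omits $\{\beta_k:u\not\leq k\}\to\beta_u$. It therefore has an irreducible extension of type $u$. Also, a theory of type $w$ omits $\beta_u$ for all $u\geq w$. Choose an irreducible theory of type $r$. For each chosen theory of type $w$ and each $u>w$, choose an irreducible extension of type $u$. The process ends after finitely many steps, and the type map is the required p-morphism.
\end{proof}

\begin{proposition}\label{prop:sums}
The implicative fragment of an f-saturated logic with a conjunction is classical or sum-closed.
\end{proposition}

\begin{proof}
Suppose that the fragment $Q$ is not classical, and let $F,G$ be finite rooted frames for $Q$. Then $\sfr(F)$ and $\sfr(G)$ are not theorems. By Lemmas~\ref{lem:generic} and~\ref{lem:reduct}, there is a finite set $X$ of irreducible extensions of $T_0$ that maps p-morphically onto $F$.

Choose a finite set $\Phi$ included in no member of $X$. By Lemma~\ref{lem:nobottom}, each member of $X$ is included in a contradictory theory that includes $\Phi$. Take contradictory theories $Z_1,\ldots,Z_l\supseteq\Phi$ such that each member of $X$ is included in one of them, with $l$ as small as possible. No consistent theory includes two of the $Z_j$, since it could replace both.

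For each $j$, Lemmas~\ref{lem:generic} and~\ref{lem:reduct} give a finite set $Y_j$ of irreducible extensions of $Z_j$ that maps p-morphically onto $G$. Members of different sets $Y_j$ are incomparable. No member of a $Y_j$ is included in a member of $X$, because of $\Phi$. Each member of $X$ lies below the whole of some $Y_j$. Hence the union of all these maps is a p-morphism from $X\cup Y_1\cup\cdots\cup Y_l$ onto $F+G$. By Lemma~\ref{lem:frame}, $F+G$ validates $Q$.
\end{proof}

\section{Ideal logics defined over self-similar algebras}\label{sec:con}

In Section~\ref{sec:two}, maximality came from substitutions that reproduce any countermodel in the presence of a contradiction. Substitutions of this kind are the usual tool in the finite-valued case \cite{AAZ,CEGG19}. We now arrange for them to exist in the signature $\{\land,\lor,\to,\ninv\}$. As in the valuation semantics of da Costa's systems \cite{dCA}, the value of $\ninv\theta$ will not be determined by that of $\theta$.

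Let $A$ be a Brouwerian algebra. For $X\subseteq A$ and $c\in A$, write $X\preceq c$ if every lower bound of $X$ is below $c$. An endomorphism $h$ is {\em continuous} if $X\preceq c$ always implies $h[X]\preceq h(c)$. This is the case if the preimage under $h$ of each principal filter is principal or is all of $A$.

\begin{definition}
Let $I$ be $\mathbb N$ or $\{0\}$. A countable Brouwerian algebra $A$ with more than one element is {\em $I$-self-similar} if, for all $a,b,c\in A$ with $a\not\leq b$, there are continuous endomorphisms $h_i^{a,b,c}$, $i\in I$, such that
$$h_i^{a,b,c}(a)=1\ \text{ for all }i\in I,\qquad \{h_i^{a,b,c}(b):i\in I\}\preceq c.$$
\end{definition}

For the rest of this section we fix such an algebra and such endomorphisms.

\subsection{A self-similar valuation}

Let $N$ be the disjoint union of $A\setminus\{1\}$ and the set of triples $(a,b,i)$ with $a\not\leq b$ and $i\in I$. Fix an injection $\#:N\to\mathbb N$. Put $q^{[0]}=q\to q$ and $q^{[k+1]}=q\to q^{[k]}$, and for $n\in N$ let
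$$m_n(p,q)=\ninv(p\to q^{[\#n]}).$$

Let $\Fm_1$ be the set of formulas in a single variable $z$. A {\em marker} is a formula $m_n(\alpha,\beta)$ with $\alpha,\beta\in\Fm_1$. It determines $\alpha$, $\beta$ and $n$. The {\em block} of a marker $t$ is
$$B(t)=\{\chi(t):\chi\in\Fm_1\}.$$
The map $\chi\mapsto\chi(t)$ is injective, $\chi$ is shorter than $\chi(t)$, and neither $z$ nor $\ninv z$ lies in a block. We often use the following observation:
\begin{itemize}
\item[$(*)$] if $\theta\in B(t)$ and $\theta\neq t$, then the immediate subformulas of $\theta$ are in $B(t)$.
\end{itemize}
A marker and its block are {\em primitive} if the marker lies in the block of no other marker.

\begin{lemma}\label{lem:blocks}
Every block is included in a primitive block, and distinct primitive markers have disjoint blocks. If $m_n(\alpha,\beta)$ is not primitive, then some block contains both $\alpha$ and $\beta$.
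\end{lemma}

\begin{proof}
If $t\in B(t')$ and $t\neq t'$, then $t'$ is shorter than $t$ and $B(t)\subseteq B(t')$. Iterating gives the first claim. By $(*)$, a shortest member of $B(t)\cap B(t')$ is $t$ or $t'$, which gives the second. Finally, let $m_n(\alpha,\beta)\in B(t)\setminus\{t\}$. An implication cannot equal $t$. So repeated use of $(*)$ puts $\alpha\to\beta^{[\#n]}$, $\alpha$, $\beta^{[\#n]}$ and $\beta$ in $B(t)$.
\end{proof}

For $o\in A\setminus\{1\}$, the set $\{o,1\}$ is a subalgebra of $A$. Let $e_o:\Fm_1\to\{o,1\}$ be the classical evaluation with $o$ as falsity and $e_o(z)=o$. We define $v:\Fm_1\to A$ by recursion on length. On the block of a primitive marker $t=m_n(\alpha,\beta)$ we put
$$v(\chi(t))=\begin{cases}e_o(\chi),&\text{if }n=o\in A\setminus\{1\},\\ h_i^{a,b,v(\beta)}(v(\chi)),&\text{if }n=(a,b,i).\end{cases}$$
We call blocks of the first kind {\em classical}. On formulas that lie in no block we put $v(z)=v(\ninv z)=v(\ninv(\theta\to\theta'))=1$, and otherwise use the equations
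\begin{align}
v(\theta\star\theta')&=v(\theta)\star v(\theta')\qquad(\star\in\{\land,\lor,\to\}),\label{e1}\\
v(\ninv\ninv\theta)&=v(\theta),\label{e2}\\
v(\ninv(\theta\land\theta'))&=v(\ninv\theta)\lor v(\ninv\theta'),\label{e3}\\
v(\ninv(\theta\lor\theta'))&=v(\ninv\theta)\land v(\ninv\theta').\label{e4}
\end{align}

\begin{lemma}\label{lem:laws}
The map $v$ is onto $A$. For all $\theta,\theta'\in\Fm_1$ it satisfies \eqref{e1}--\eqref{e4} and $v(\theta)\lor v(\ninv\theta)=1$.
\end{lemma}

\begin{proof}
For $o\neq1$ the marker $m_o(z,z)$ is primitive by Lemma~\ref{lem:blocks}, and its value is $o$. Also $v(z)=1$. So $v$ is onto.

We prove \eqref{e1}--\eqref{e4} in turn, by induction on the length of the formula on the left. If that formula lies in no block, there is nothing to prove. Suppose that it lies in a primitive block $B(t)$. Markers are negated implications, so by $(*)$ the formulas $\theta,\theta'$ lie in $B(t)$, except in \eqref{e2} when $\ninv\theta=t$. Outside this case, the equation either holds classically or is the image under an endomorphism of an equation for shorter formulas.

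In the exceptional case, $\theta$ is an instance of the intuitionistic theorem $p\to q^{[k]}$, so $v(\theta)=1$ by \eqref{e1}. Also $v(\ninv t)=1$, because $e_o(\ninv z)=v(\ninv z)=1$.

The last equation is proved by induction on the length of $\theta$. It is clear for $z$. For negations, conjunctions and disjunctions it follows from \eqref{e1}--\eqref{e4} and distributivity. Let $\theta$ be an implication. If $\ninv\theta$ lies in no block, then $v(\ninv\theta)=1$. If $\ninv\theta$ is a marker, then $v(\theta)=1$. Otherwise $\theta=\chi(t)$ for a primitive marker $t$, and the equation holds classically or follows from the one for $\chi$.
\end{proof}

\begin{lemma}\label{lem:key}
Let $a\not\leq b$ and $\alpha,\beta,\chi\in\Fm_1$. Put $t_i=m_{(a,b,i)}(\alpha,\beta)$ for $i\in I$, and $g=v(\alpha\land\ninv\alpha)$.
\begin{itemize}
\item[(a)] If $a\leq v(\chi)$, then $g\leq v(\chi(t_i))$ for all $i\in I$.
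\item[(b)] If $v(\chi)=b$, then $\{g\}\cup\{v(\chi(t_i)):i\in I\}\preceq v(\beta)$.
\end{itemize}
\end{lemma}

\begin{proof}
We use induction on the length of $\alpha$. If no block contains both $\alpha$ and $\beta$, then all the $t_i$ are primitive. So $v(\chi(t_i))=h_i^{a,b,v(\beta)}(v(\chi))$, and both claims follow from the choice of the endomorphisms.

Otherwise $\alpha=\alpha'(t)$ and $\beta=\beta'(t)$ for a primitive marker $t$. Put $t_i'=m_{(a,b,i)}(\alpha',\beta')$, so that $\chi(t_i)=(\chi(t_i'))(t)$. If $B(t)$ is classical, then $g$ is the least value of $v$ on $B(t)$, and both claims follow. If it is not, there is a continuous endomorphism $h$ with $v(\theta(t))=h(v(\theta))$ for all $\theta\in\Fm_1$. Apply $h$ to the induction hypothesis for $\alpha',\beta',\chi$.
\end{proof}

\subsection{The logic of the valuation}

We define $L_A$ by the preservation of lower bounds:
$$\Gamma\vdash_{L_A}\varphi\quad\text{iff}\quad v[s\Gamma]\preceq v(s\varphi)\ \text{ for every substitution }s:\Fm\to\Fm_1.$$
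This is the logic of the matrices $\langle\Fm_1,v^{-1}[{\uparrow}a]\rangle$, $a\in A$.

\begin{proposition}\label{prop:con}
The logic $L_A$ is ideal, and its positive theorems are the formulas valid in $A$. It proves $p\lor\ninv p$, both double negation laws and the De Morgan laws. If $I=\{0\}$, then $L_A^f$ is f-ideal.
\end{proposition}

\begin{proof}
The assertions about theorems follow from Lemma~\ref{lem:laws}. Condition (ii) follows from \eqref{e1} and residuation. Let $t=m_o(z,z)$ with $o\neq1$. Then $v(z)=v(\ninv z)=1$ and $v(t)=o$, which gives (i). Given a classical countermodel of a rule, substitute $t$ for the false variables and $\ninv t$ for the true ones. This refutes the rule in $L_A$, so (iii) holds.

Suppose that $\Gamma\nvdash_{L_A}\varphi$. Choose $s$ and a lower bound $a$ of $v[s\Gamma]$ with $a\not\leq b$, where $b=v(s\varphi)$. Define substitutions $\sigma_i$, $i\in I$, by
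$$\sigma_i\theta=(s\theta)(m_{(a,b,i)}(p,q)).$$
Lemma~\ref{lem:key}, with $\alpha,\beta$ ranging over the possible values of $p,q$, gives
$$p,\ninv p\vdash_{L_A}\sigma_i\gamma\quad(\gamma\in\Gamma,\ i\in I),\qquad
\{p,\ninv p\}\cup\{\sigma_i\varphi:i\in I\}\vdash_{L_A}q.$$
So every extension of $L_A$ in which $\Gamma$ entails $\varphi$ is explosive. Hence $L_A$ is saturated.

If $I=\{0\}$, all the displayed rules have finitely many premises, so they hold in $L_A^f$. A proper finitary extension of $L_A^f$ has a rule with finitely many premises that fails in $L_A$. It is therefore explosive, and $L_A^f$ is f-saturated.

Finally, add a new tautology to $L_A$, or to $L_A^f$ when $I=\{0\}$. The resulting logic is explosive and satisfies (ii), so it proves $p\to(\ninv p\to q)$. It also has $p\lor\ninv p$, the positive intuitionistic axioms and modus ponens. These axiomatize CPL.
\end{proof}

\section{The implications of saturated and ideal logics}\label{sec:which}

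It remains to find self-similar algebras. Restricted products give them for $I=\mathbb N$, and infinite sums for $I=\{0\}$.

\begin{theorem}\label{thm:all}
Every positive intermediate logic $P$ is the set of positive theorems of an ideal paraconsistent logic in the signature $\{\land,\lor,\to,\ninv\}$, with deductive implication $\to$. This logic can be chosen to extend $C_\omega$ and to satisfy the double negation and De Morgan laws.
\end{theorem}

\begin{proof}
Let $H$ be the Lindenbaum algebra of $P$. For $f\in H$, the set $H_f=\{x:x\leq f\}$ is a Brouwerian algebra with top $f$ and implication $f\land(x\to y)$. For $f'\leq f$, the map $x\mapsto f'\land x$ is a homomorphism from $H_f$ onto $H_{f'}$.

Let $f_0,f_1,\ldots$ list each element of $H$ infinitely often. Let $A$ be the subalgebra of $\prod_jH_{f_j}$ consisting of the sequences $x$ with $x_j=f_j$ for all but finitely many $j$. It is countable and projects onto $H$, and it validates exactly $P$.

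Let $a\not\leq b$ in $A$. Choose an injection $g:\mathbb N^2\to\mathbb N$ with $f_{g(i,j)}=a_j$. Define $h_i(x)$ to have the value $a_j\land x_j$ at coordinate $g(i,j)$, for each $j$, and the top value at the other coordinates. Then $h_i$ is an endomorphism of $A$ and $h_i(a)=1$.

For $d\in A$, the sequence $d'$ with $d'_j=d_{g(i,j)}$ belongs to $A$, and $d\leq h_i(x)$ iff $d'\leq x$. So $h_i$ is continuous. Choose $j$ with $a_j\not\leq b_j$. Then $h_i(b)$ is below the top at coordinate $g(i,j)$, for every $i$. Hence $\{h_i(b):i\in\mathbb N\}$ has no lower bound in $A$, and $\{h_i(b):i\in\mathbb N\}\preceq c$ for all $c$.

Thus $A$ is $\mathbb N$-self-similar, and Proposition~\ref{prop:con} applies. Recall that $C_\omega$ is positive intuitionistic logic with the axioms $p\lor\ninv p$ and $\ninv\ninv p\to p$.
\end{proof}

\begin{proposition}\label{prop:frames}
Let $\mathcal C$ be a nonempty class of finite rooted frames, closed under sums and rooted upsets. There is an f-ideal extension of $C_\omega$ whose positive theorems are the formulas valid in $\mathcal C$.
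\end{proposition}

\begin{proof}
Let $F_0,F_1,\ldots$ list the members of $\mathcal C$ up to isomorphism, each infinitely often. Put $W_n=F_n+F_{n+1}+\cdots$ and $W=W_0$. Every nonempty upset of $W$ includes some $W_n$. So the nonempty upsets form a countable subalgebra $A$ of $\Up(W)$.

For $n\geq1$, the upsets including $W_n$ form a finite subalgebra isomorphic to $\Up(F_0+\cdots+F_{n-1})$. The algebra $A$ is the increasing union of these subalgebras. Each of the frames $F_0+\cdots+F_{n-1}$ is in $\mathcal C$, and each member of $\mathcal C$ is an upset of one of them. So $A$ and $\mathcal C$ validate the same positive formulas.

An upset that omits a point of $W_n$ is included in $W_n$. Hence a filter of $A$ either is finite, and so principal, or contains all the $W_n$ and equals $A$. Thus every endomorphism is continuous.

Let $a,b,c\in A$ and $w\in a\setminus b$. Then ${\uparrow}w=G_0+G_1+\cdots$ with all $G_j\in\mathcal C$. Choose $n_0<n_1<\cdots$ with $F_{n_j}\cong G_j$ and $W_{n_0}\subseteq c$. Define $f:W\to W$ on $F_n$ as follows, where $j$ is least with $n\leq n_j$. If $n=n_j$, map $F_n$ isomorphically onto $G_j$. Otherwise send all of $F_n$ to the root of $G_j$.

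This is a p-morphism with image ${\uparrow}w$, and every nonempty upset meets that image. So $h(V)=f^{-1}[V]$ is an endomorphism of $A$. We have $h(a)=W$. Since $f$ sends every point outside $W_{n_0}$ to $w$, we also have $h(b)\subseteq W_{n_0}\subseteq c$. Thus $A$ is $\{0\}$-self-similar, and Proposition~\ref{prop:con} applies.
\end{proof}

\begin{theorem}\label{thm:char}
For an implicative intermediate logic $Q$, the following are equivalent:
\begin{enumerate}
\item $Q$ is the implicative fragment of an f-saturated logic with a conjunction;
\item $Q$ is the implicative fragment of an f-ideal logic with a conjunction;
\item $Q$ is classical or sum-closed.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly 2 implies 1, and 1 implies 3 by Proposition~\ref{prop:sums}. If $Q$ is sum-closed, apply Proposition~\ref{prop:frames} to the class of its finite rooted frames, whose implicative logic is $Q$. The classical fragment is that of the three-valued ideal logic $\mathsf J_3$ with its deductive implication \cite{AAZ}.
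\end{proof}

\begin{corollary}\label{cor:godel}
The positive fragments of intuitionistic logic and of G\"odel logic are the positive fragments of f-ideal extensions of $C_\omega$. Among f-saturated logics with a conjunction, the strongest non-classical implicative fragment is that of G\"odel logic. In particular, that of $n$-valued G\"odel logic does not occur for any $n\geq3$.
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:frames} to all finite rooted frames and to all finite chains. A sum-closed logic is valid on the one-point frame $\bullet$, and hence on all finite chains. So it is contained in G\"odel logic. For $n\geq3$, the implicative fragment of $n$-valued G\"odel logic is non-classical and fails on the $n$-point chain.
\end{proof}

\begin{corollary}
There are continuum many different implicational fragments of f-ideal logics.
\end{corollary}

\begin{proof}
For finite frames, write $F\sqsubseteq G$ if $F$ is a p-morphic image of a subposet of $G$. This quasi-order has an infinite antichain, which is how one obtains a continuum of subframe logics \cite{Zak}, \cite[Section~11.3]{CZ}.

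Every finite frame is a sum of sum-indecomposable ones, and sums respect $\sqsubseteq$. By Higman's lemma \cite{Hig}, finite sequences over a well-quasi-order are well-quasi-ordered. So the indecomposable frames are not well-quasi-ordered. As $\sqsubseteq$ has no infinite strictly descending chains, they contain an infinite antichain $H_0,H_1,\ldots$.

If $H$ is indecomposable and $H\sqsubseteq F+G$, then $H\sqsubseteq F$ or $H\sqsubseteq G$. Indeed, the image of the part taken from $G$ is an upset lying above all other points of $H$, so it is empty or all of $H$.

For $S\subseteq\mathbb N$, let $\mathcal C_S$ consist of the finite sums of copies of $\bullet$ and of rooted upsets of the frames $\bullet+H_n$, $n\in S$. By the last observation, $H_n\sqsubseteq G$ for some $G\in\mathcal C_S$ only if $n\in S$. The proof of Lemma~\ref{lem:reduct}, with points in place of theories, shows that a finite frame $G$ refutes $\sfr(F)$ only if $F\sqsubseteq G$. Hence the implicational formula $\sfr(\bullet+H_n)$ is valid in $\mathcal C_S$ iff $n\notin S$. Now apply Proposition~\ref{prop:frames} to each $\mathcal C_S$.
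\end{proof}

\section{A last remark: formal inconsistency and degree preservation}

A logic of formal inconsistency ({\bf LFI}) has a connective $\circ$ for which $\{p,\ninv p,{\circ}p\}$ is inconsistent. The logic $\mathrm G_{\sim\sim'}$ is an {\bf LFI}, with the connective $\circ$ from the proof of Theorem~\ref{thm:two}. Under the finitary convention, however, no {\bf LFI} provides a non-classical example. Neither does any {\em self-extensional} logic, that is, one in which interderivability is a congruence. This covers the degree-preserving logics of classes of algebras.

\begin{proposition}
An f-saturated logic proves Peirce's law if it has a finite inconsistent set of formulas, or if it is self-extensional.
\end{proposition}

\begin{proof}
The first case is immediate from Lemma~\ref{lem:nobottom}. Suppose that $L$ is self-extensional and does not prove Peirce's law. By the same lemma, $T_0\cup\{\ninv(p\to p)\}$ generates a contradictory theory. All formulas $\alpha\to\alpha$ are interderivable, so this theory contains every instance of $\ninv(p\to p)$. By Lemma~\ref{lem:generic}, $\ninv(p\to p)$ is a theorem, contrary to (iii).
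\end{proof}

\section{Conclusions}

Dropping maximality w.r.t.\ CPL does not widen the range of possible implications. For logics with a conjunction, saturated and ideal logics have the same implicative fragments, and so do f-saturated and f-ideal logics. What matters is finitarity. A finitary logic that is maximal among all paraconsistent logics has a classical deductive implication. If it is maximal only among finitary ones, the sum-closed implications become possible as well. Without finitarity, every intermediate implication is possible.

Some questions remain open. Theorem~\ref{thm:char} assumes a conjunction, and for fragments with disjunction we have only the sufficient condition of Proposition~\ref{prop:frames}. The logics $L_A$ achieve maximality through a deliberately coded treatment of negated implications, and we do not know whether a finitely axiomatizable f-ideal logic can refute Peirce's law. Finally, these logics prove excluded middle. In view of \cite{WO}, it would be interesting to know whether a saturated logic, or even an ideal one, can have the disjunction property together with intuitionistic implication.

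\begin{thebibliography}{99}

\bibitem{AAZ} O. Arieli, A. Avron and A. Zamansky. Ideal paraconsistent logics. {\em Studia Logica}, 99:31--60, 2011.

\bibitem{CZ} A. Chagrov and M. Zakharyaschev. {\em Modal Logic}. Oxford University Press, 1997.

\bibitem{CEGG19} M. E. Coniglio, F. Esteva, J. Gispert and L. Godo. Maximality in finite-valued {\L}ukasiewicz logics defined by order filters. {\em Journal of Logic and Computation}, 29(1):125--156, 2019.

\bibitem{CEGG} M. E. Coniglio, F. Esteva, J. Gispert and L. Godo. Degree-preserving G\"odel logics with an involution: intermediate logics and (ideal) paraconsistency. In O. Arieli and A. Zamansky (eds.), {\em Arnon Avron on Semantics and Proof Theory of Non-Classical Logics}, pp. 107--139. Springer, 2021. arXiv:2601.08474.

\bibitem{dC} N. C. A. da Costa. On the theory of inconsistent formal systems. {\em Notre Dame Journal of Formal Logic}, 15(4):497--510, 1974.

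\bibitem{dCA} N. C. A. da Costa and E. H. Alves. A semantical analysis of the calculi $C_n$. {\em Notre Dame Journal of Formal Logic}, 18(4):621--630, 1977.

\bibitem{FK} S. Frittella and D. Kozhemiachenko. Filter-induced entailment relations in paraconsistent G\"odel logics. arXiv:2405.18262, 2024.

\bibitem{GEGC} J. Gispert, F. Esteva, L. Godo and M. E. Coniglio. On Nilpotent Minimum logics defined by lattice filters and their paraconsistent non-falsity preserving companions. {\em Logic Journal of the IGPL}, article jzae126.

\bibitem{Hig} G. Higman. Ordering by divisibility in abstract algebras. {\em Proceedings of the London Mathematical Society} (3), 2:326--336, 1952.

\bibitem{Koh} P. K\"ohler. Brouwerian semilattices. {\em Transactions of the American Mathematical Society}, 268:103--126, 1981.

\bibitem{McK} C. G. McKay. The decidability of certain intermediate propositional logics. {\em Journal of Symbolic Logic}, 33:258--264, 1968.

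\bibitem{Od} S. P. Odintsov. {\em Constructive Negations and Paraconsistency}. Springer, 2008.

\bibitem{WO} H. Wansing and S. P. Odintsov. On the methodology of paraconsistent logic. In H. Andreas and P. Verd\'ee (eds.), {\em Logical Studies of Paraconsistent Reasoning in Science and Mathematics}, pp. 175--204. Springer, 2016.

\bibitem{Wr} A. Wro\'nski. On cardinalities of matrices strongly adequate for the intuitionistic propositional logic. {\em Reports on Mathematical Logic}, 3:67--72, 1974.

\bibitem{Zak} M. Zakharyaschev. Canonical formulas for K4. Part II: cofinal subframe logics. {\em Journal of Symbolic Logic}, 61(2):421--449, 1996.

\end{thebibliography}
\end{document}
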